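\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp limits on the worst-case acceleration of greedy average block Kaczmarz methods by adaptive momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average block nonlinear Kaczmarz method with adaptive momentum (ABNKAm) of Ding, Wang and Zou selects among $m$ equations by a greedy threshold $\theta$. On a linear system with condition number $\kappa$, the choice $\theta=0$ gives a conjugate gradient method, which needs $O(\kappa)$ iterations per digit. We show that, in the worst case, this acceleration is lost under every positive bound on $m\theta$, and we determine how much remains. We work with consistent linear systems, exact arithmetic and no cap on the momentum parameter. There are two main results. (1) On explicit systems in three unknowns, with $m\theta$ arbitrarily small and $\kappa$ large, ABNKAm needs nearly $\frac14\kappa^2\log(m\theta/(5\epsilon))$ iterations or more to reach a relative error $\epsilon<m\theta/5$. With $\theta=0$ it needs two. The constant $\frac14$ is sharp as $m\theta\to0$. (2) With $s$ momentum terms, the worst-case rate exponent exceeds that of the momentum-free method by a factor of at most $3$, in the limit $m\theta\to0$ followed by $\kappa\to\infty$. We find this factor exactly for every odd $s$. It equals $2$, $1+\sqrt2$ and $18/7$ for $s=1,3,5$, and it tends to $\pi/(\pi-2)\approx2.752$ as $s\to\infty$.
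\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F:\R^n\to\R^m$, and suppose that we seek a solution $x_*$ of $F(x)=0$. Kaczmarz-type methods use only some of the equations in each iteration. Their greedy block variants use the equations in
\begin{equation}\label{eq:greedy}
\mathcal J_k=\Big\{i:\ |F_i(x_k)|^2\ge\theta\max_{1\le j\le m}|F_j(x_k)|^2\Big\},\qquad 0<\theta\le1 .
\end{equation}
The averaging method ABNK2 \cite{XY} moves along $g_k=F'_{\mathcal J_k}(x_k)^TF_{\mathcal J_k}(x_k)$ with an adaptive step size. Ding, Wang and Zou \cite{DWZ} added a heavy ball term,
\begin{equation}\label{eq:abnkam}
x_{k+1}=x_k-\alpha_kg_k+\beta_k(x_k-x_{k-1}),
\end{equation}
and chose $\alpha_k,\beta_k$ to minimize a linearized expression for $\|x_{k+1}-x_*\|$. The resulting method, ABNKAm, carries the minimal error momentum of \cite{ZHSX,LW} over to nonlinear systems.

Theorem 3.10 of \cite{DWZ} states a convergence factor below the square of the bound for ABNK2, which amounts to a speed-up by a factor of two. That theorem restricts the block condition numbers, the parameters $\beta_k$ and certain angles along the run. There is good reason to hope for far more. If $F(x)=Ax-b$ and all equations are selected, then ABNKAm is Craig's conjugate gradient (CG) method \cite{Craig}. It needs $O(\kappa)$ iterations per digit, where $\kappa$ is the condition number of $A$, whereas ABNK2 needs order $\kappa^2$. Moreover, \eqref{eq:greedy} discards at most a fraction $m\theta$ of the squared residual. Since robustness with respect to $\theta$ is a stated goal in \cite[Remark 2.1]{DWZ}, we ask how much of the CG acceleration can be guaranteed when $m\theta$ is small.

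CG is known to be sensitive to perturbations. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} showed that a wrong initial direction can make it converge only linearly. Our slow orbits rotate in an eigenspace, as the example in \cite{CW} does. Golub and Ye \cite{GY} and Notay \cite{Notay} analyzed CG with inexact preconditioning. Two-step upper bounds, of the kind that give a factor of two for one momentum term, appear in \cite{GY} and, for eigenvalue problems, in \cite{Ovt}. Knyazev and Lashuk \cite{KL} reduced CG to steepest descent, for any memory, by choosing a new preconditioner at every step. Other lower bounds use nonquadratic objectives \cite{DFST}, nonsymmetric matrices \cite{DS} or inexact gradient oracles \cite{VG}. These lower bounds do not cover our question. Here the system is linear, the method starts in the standard way, and the perturbation is a small truncation that the method itself determines.

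We obtain the following results for consistent linear systems, in exact arithmetic and without a cap on $\beta_k$.
\begin{itemize}
\item We give an explicit system in three unknowns, with $m\theta$ as small as desired, that is solved in two steps when $\theta=0$. With the greedy rule, the relative error drops to order $m\theta$ in two steps. The squared error then decays no faster than about $\exp(-8k/\kappa^2)$, for any prescribed multiple of $\kappa^2$ iterations, provided that $m$ and $\kappa$ are large (Theorem \ref{th:explicit}). The worst case of ABNK2 is about $\exp(-4k/\kappa^2)$.
\item We allow $s$ optimally weighted momentum terms. For small $m\theta$ and large $\kappa$, the worst-case decay is about $\exp(-4S_sk/\kappa^2)$ when $s$ is odd, with an explicit constant $S_s\le3$. For even $s$ the constant lies between $S_{s-1}$ and $S_s$. As $s\to\infty$, we have $S_s\to\pi/(\pi-2)$ (Theorems \ref{th:upper} and \ref{th:lower}, Corollary \ref{cor:main}).
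\end{itemize}
Linear systems satisfy the tangential cone condition of \cite{DWZ} with constant zero. Hence no smallness assumption on the nonlinearity can lift these limits. Our examples are not subject to the additional restrictions of \cite[Theorem 3.10]{DWZ}, and they concern how far that result can be extended.

Section \ref{sec:method} describes the method and the constants $S_s$. Section \ref{sec:conv} proves the upper bound. Section \ref{sec:lower} contains the explicit example and the general lower bound. Section \ref{sec:con} closes with the questions that remain open.

\section{The average block Kaczmarz method with several momentum terms}\label{sec:method}

\subsection{General framework}

All vector norms are Euclidean, and $K=\kappa^2$.

\begin{hypothesis}\label{hyp}
The system $F(x)=Ax-b=0$ has a solution $x_*$. The matrix $A\in\R^{m\times n}$ has full column rank and condition number at most $\kappa$. The threshold satisfies $0<m\theta\le\vartheta$, where $\vartheta<1$.
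\end{hypothesis}

Write $e_k=x_k-x_*$, $E_k=\|e_k\|^2$, $p_k=x_{k+1}-x_k$ and $r_k=Ae_k$. Let $z_k$ be $r_k$ with the entries outside $\mathcal J_k$ set to zero. Then
\begin{equation}\label{eq:trunc}
g_k=A^Tz_k,\qquad \ip{g_k}{e_k}=\|z_k\|^2,\qquad \|r_k-z_k\|\le\tau\|r_k\|,\quad \tau:=\sqrt\vartheta .
\end{equation}
Fix $s\ge0$. Let $\bar g_k$ be the component of $g_k$ orthogonal to $p_{k-1},\dots,p_{k-s}$, where vectors with negative indices are omitted. The method with $s$ momentum terms is
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\frac{\ip{g_k}{e_k}}{\|\bar g_k\|^2}\,\bar g_k .
\end{equation}
The numerator is computable by \eqref{eq:trunc}. If $x_k=x_*$, all later iterates are set to $x_*$.

\begin{lemma}\label{le:orth}
Let $g_k$ be any directions with $\ip{g_k}{e_k}>0$ whenever $e_k\ne0$. Then \eqref{eq:iter} is well defined, and $e_{k+1}$ is orthogonal to $g_k,p_k,\dots,p_{k-s}$. In particular, $x_{k+1}$ is the point of $x_k+\operatorname{span}\{g_k,p_{k-1},\dots,p_{k-s}\}$ nearest to $x_*$, and
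\begin{equation}\label{eq:band}
E_{k+1}=E_k-\|p_k\|^2,\qquad \ip{e_{k-j}}{e_k}=E_k\quad(0\le j\le\min\{k,s+1\}).
\end{equation}
\end{lemma}

\begin{proof}
By induction, $e_k$ is orthogonal to $p_{k-1},\dots,p_{k-s}$. Thus $\ip{\bar g_k}{e_k}=\ip{g_k}{e_k}>0$, and \eqref{eq:iter} removes from $e_k$ its component along $\bar g_k$. The orthogonality relations follow, and they imply \eqref{eq:band}.
\end{proof}

\begin{remark}
For $s=0$, the scheme \eqref{eq:iter} is ABNK2. For $s=1$ it is ABNKAm, that is, Algorithm 2.1 of \cite{DWZ} with the weights (2.13) used there. In that case $\beta_k$ has the sign of $\ip{g_k}{p_{k-1}}$. Longer memories are used in the Gearhart--Koshy acceleration of Rieger \cite{Rieger} and in truncated flexible CG \cite{Notay}.
\end{remark}

\subsection{Worst-case rates and the speed-up constants}

Let $\EE_s(k;\kappa,\vartheta)$ be the supremum of $E_k/E_0$ over all systems and thresholds satisfying Hypothesis \ref{hyp}, of any size, and over all $x_0\ne x_*$. It is nondecreasing in $\vartheta$, so we can define
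\begin{equation}\label{eq:q}
q_s(\kappa)=\lim_{\vartheta\downarrow0}\ \limsup_{k\to\infty}\ \EE_s(k;\kappa,\vartheta)^{1/k}.
\end{equation}

Without momentum we have the classical value
\begin{equation}\label{eq:q0}
q_0(\kappa)=\Big(\frac{K-1}{K+1}\Big)^2=\exp\Big(-\frac{4+o(1)}{\kappa^2}\Big).
\end{equation}
It is attained by two unit rows in $\R^2$ with inner product $(K-1)/(K+1)$, if $x_0$ solves one of the two equations. For the upper bound we use \cite[Theorem 5.1]{dKGT}. It states that, for a smooth strongly convex $f$ with condition number $K$, an exact line search along a gradient with relative error at most $\tau$ multiplies $f-\min f$ by at most $((K_\tau-1)/(K_\tau+1))^2$, where $K_\tau=K(1+\tau)/(1-\tau)$. By \eqref{eq:trunc}, ABNK2 is such a method for $f(v)=\frac12\|Bv\|^2$, with $B=(A^TA)^{1/2}$ and $v=B^{-1}e$.

For $s\ge1$ put $N=s+1$. Let $\varsigma=1$ if $N\equiv2\pmod4$, and $\varsigma=-1$ otherwise. Let $\psi_1,\dots,\psi_N$ be the arguments of the $N$th roots of $\varsigma$. Define
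\begin{equation}\label{eq:S}
\varphi(c)=\begin{cases}-c/(1-c),&-1\le c\le0,\\ 0,&0\le c\le1,\end{cases}
\qquad\qquad \frac1{2S_s}=\frac1N\sum_{j=1}^N\varphi(\cos\psi_j).
\end{equation}

\begin{lemma}\label{le:S}
We have $S_1=2$, $S_3=1+\sqrt2$ and $S_5=18/7$. Moreover, $S_s\le3$ for all $s$, and $S_s\to\pi/(\pi-2)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
For $|x|\le\pi/2$ we have $\varphi(\cos(\pi+x))=\frac12(1-\tan^2(x/2))$. This gives the three values. The integral of this function is $\pi-2$, and \eqref{eq:S} is a Riemann sum, which gives the limit.

The nodes in this range are $x=(2j-1-\ell)\pi/N$ for $1\le j\le\ell$, where $2\ell=N$ if $N$ is even and $2\ell=N\pm1$ if $N$ is odd. Since $|\tan(x/2)|\le2|x|/\pi$,
\[
\frac1{2S_s}\ge\frac{\ell}{2N}\Big(1-\frac{4(\ell^2-1)}{3N^2}\Big).
\]
The right side is $\frac16+\frac1{3N^2}$ for even $N$ and $\frac16+\frac{N\pm3}{12N^3}$ for odd $N\ge3$. Both are at least $\frac16$.
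\end{proof}

\section{Convergence analysis}\label{sec:conv}

In this section we show that the speed-up $S_s$ is guaranteed for odd $s$. We first construct a polynomial majorant by Hermite interpolation, as in the proof of the Chebyshev--Markov--Stieltjes inequalities \cite{Szego}.

\begin{lemma}\label{le:major}
Let $s$ be odd. There is a polynomial $u$ of degree at most $s$ such that $u\ge\varphi$ on $[-1,1]$ and $\frac1{2\pi}\int_0^{2\pi}u(\cos\psi)\,d\psi=\frac1{2S_s}$.
\end{lemma}

\begin{proof}
The numbers $\cos^2\psi_j$ are positive. If $N\equiv2\pmod4$, they take $(N+2)/4$ distinct values, one of which is $1$. If $N\equiv0\pmod4$, they take $N/4$ distinct values, all less than $1$. Let $W$ interpolate $\sqrt x$ with double nodes at these values and, in the second case, with a simple node at $1$. In both cases there are $N/2+1$ conditions, so $\deg W\le N/2$.

The derivatives of $\sqrt x$ of odd order are positive, and those of positive even order are negative. In the first case $N/2+1$ is even and the node polynomial is nonnegative. In the second case $N/2+1$ is odd and the node polynomial is nonpositive on $[0,1]$. The remainder formula therefore gives $W(x)\ge\sqrt x$ on $[0,1]$.

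Since $W(1)=1$, the function
\[
u(c)=\frac{W(c^2)-c}{2(1-c)}
\]
is a polynomial of degree at most $N-1$. It satisfies $u\ge\varphi$, with equality at every $\cos\psi_j$. This includes $\cos\psi_j=1$ in the first case, because then $W'(1)=\frac12$ and so $u(1)=0$. Finally, the mean of $u(\cos\psi)$ equals its average over the $N$ equally spaced nodes $\psi_j$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $s$ be odd and $0<\delta<1$. There are $\vartheta_0,\kappa_0,C>0$, depending only on $s$ and $\delta$, such that
\[
\EE_{s'}(k;\kappa,\vartheta)\le C\exp\big(-(4S_s-\delta)k/\kappa^2\big)
\]
for all $s'\ge s$, $\vartheta\le\vartheta_0$, $\kappa\ge\kappa_0$ and $k\ge0$.
\end{theorem}

\begin{proof}
Scale $A$ so that $\|e\|\le\|Ae\|\le\kappa\|e\|$, and assume $\tau\le\frac12$. Put
\[
\rho=\exp\Big(-\frac{4S_s-\delta}{2K}\Big),\qquad
\hat e(\psi)=\sum_{l=0}^k\rho^{-l}e_l\exp(\mathrm i l\psi),\qquad
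\Sigma=\sum_{l=0}^k\rho^{-2l}E_l .
\]
All integrals below are over $[0,2\pi]$ with measure $d\psi/2\pi$.

Lemma \ref{le:orth} gives $\ip{z_l}{r_{l+1}}=0$. Hence $\ip{r_l}{r_{l+1}}\le\tau\|r_l\|\|r_{l+1}\|$ by \eqref{eq:trunc}. Parseval's identity and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:pars}
\int(\cos\psi-\tau)\|A\hat e(\psi)\|^2\le0 .
\end{equation}
With $u$ from Lemma \ref{le:major}, define $\Psi(c)=c-\tau-K(1-c)(u(c)+2\tau)$. For $-1\le c\le\tau$ we have $\tau-c\le(1-c)(\varphi(c)+2\tau)$. It follows that $\Psi(c)\le\min\{c-\tau,K(c-\tau)\}$ on $[-1,1]$. Together with \eqref{eq:pars}, this yields
\begin{equation}\label{eq:cert}
\int\Psi(\cos\psi)\|\hat e(\psi)\|^2\le0 .
\end{equation}

Expand $\Psi(\cos\psi)=\sum_{j=0}^N\Psi_j\cos j\psi$, where $\Psi_j=O(K)$. For $0\le j\le N$, the relations \eqref{eq:band} give
\[
\int\cos (j\psi)\|\hat e(\psi)\|^2=\rho^j\sum_{l=j}^k\rho^{-2l}E_l=\rho^j\Sigma+O(E_0).
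\]
Thus \eqref{eq:cert} implies $\big(\sum_j\Psi_j\rho^j\big)\Sigma\le C_1KE_0$.

The sum in parentheses is the integral of $\Psi(\cos\psi)$ against the Poisson kernel $P_\rho(\psi)=(1-\rho^2)/(1-2\rho\cos\psi+\rho^2)$. Since $(1-\cos\psi)P_\rho(\psi)\le(1-\rho^2)/(2\rho)$ and $u\ge0$,
\[
\sum_j\Psi_j\rho^j\ge\rho-\tau-K\,\frac{1-\rho^2}{2\rho}\Big(\frac1{2S_s}+2\tau\Big).
\]
The right side tends to $\delta/(4S_s)>0$ as $K\to\infty$ and $\tau\to0$. Hence $\Sigma\le C_2KE_0$ for suitable $\kappa_0$ and $\vartheta_0$.

If $k\ge K$, the terms of $\Sigma$ with $l\ge k-K$ and the monotonicity of $E_l$ give $\Sigma\ge K\exp(-4S_s)\rho^{-2k}E_k$. This proves the claim. If $k<K$, the claim follows from $E_k\le E_0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the exponent in Theorem \ref{th:upper} cannot be improved. We first treat ABNKAm by an explicit example, with a prefactor independent of $\kappa$. We then treat every $s$ by a less explicit construction.

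\subsection{An explicit example for ABNKAm}

\begin{problem}\label{P}
Let $0<\mu\le1/100$, let $M\ge5$ be an integer, and put $\theta=\mu/M$. Write the unknown as $x=(\xi,y)$ with $\xi=(\xi^1,\xi^2)\in\R^2$, and put $h=\kappa y$. The equations are
\[
\begin{aligned}
h&=0&&\text{(once)},\\
\xi^j/\sqrt2&=0&&\text{(twice for each $j=1,2$)},\\
\sqrt\theta\,(h\pm\sqrt2\,\xi^j)&=0&&\text{($M$ times for each $j=1,2$ and each sign)}.
\end{aligned}
\]
The initial point is $x_0=\big(12,\ 5(1+4\mu),\ 13(1+4\mu)/(2\mu\kappa^2)\big)$.
\end{problem}

Here $x_*=0$, $m=4M+5$, $m\theta\le5\mu$ and $A^TA=(1+4\mu)\operatorname{diag}(1,1,\kappa^2)$. There are only two distinct singular values, so Craig's method terminates in two steps.

We call the rows of the third kind \emph{light}. The largest residual is $R=\max\{|h|,\|\xi\|_\infty/\sqrt2\}$, and a light row is selected exactly when $|h\pm\sqrt2\xi^j|\ge R$. Let $n_j\in\{0,1,2\}$ be the number of signs selected for the index $j$. If $n_j=1$, the selected sign is the one for which the two terms do not cancel. At the iterate $x_k=(\xi_k,y_k)$ put
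\[
\zeta_k=\frac{|h_k|}{\|\xi_k\|},\qquad
\chi_k=\frac{(y_k-y_{k-1})^2}{\|p_{k-1}\|^2},\qquad
\sigma_j=\frac{|\xi_k^j|}{\|\xi_k\|},\qquad
w=\sqrt2\sum_{j:\,n_j=1}\sigma_j .
\]
The first two steps will give $\chi_k\approx\frac12$, and the light rows will then drive $\zeta_k$ to $1$. In this subsection $s=1$, and implied constants depend only on $\mu$.

\begin{lemma}\label{le:step}
Let $\theta\le\mu^2/4$ and let $\kappa$ be large. Suppose that $k\ge1$, $\mu/2\le\zeta_k\le3/\mu$ and $\frac14\le\chi_k\le\frac34$. Then $g_k/\|g_k\|=(0,0,\sgn h_k)+O(1/\kappa)$, $h_kh_{k+1}<0$, and
\begin{align}
\zeta_{k+1}&=\frac{1+\mu(2n_1\sigma_1^2+2n_2\sigma_2^2+w\zeta_k)}{\zeta_k+\mu((n_1+n_2)\zeta_k+w)}+O(\theta+1/\kappa),\label{eq:zeta}\\
\frac{\|p_k\|^2}{E_k}&=\frac{(\zeta_k+\zeta_{k+1})^2}{K(1-\chi_k)}\,\big(1+O(1/\kappa)\big),\label{eq:loss}\\
\chi_k+\chi_{k+1}&=1-\frac{\zeta_{k+1}^2}{K+\zeta_{k+1}^2}.\label{eq:chi}
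\end{align}
\end{lemma}

\begin{proof}
By homogeneity assume $\|\xi_k\|=1$. The row $h$ is selected. Summing over the selected rows gives $g_k=(g',\kappa\,\mathcal B\sgn h_k)$ with $g'=O(1)$, where $\mathcal B$ is the denominator in \eqref{eq:zeta}. The number $\mathcal A=\ip{g'}{\xi_k}$ equals the numerator up to $O(\theta)$, because a row $\xi^j/\sqrt2$ is dropped only if $\sigma_j^2=O(\theta)$.

We have $\ip{g_k}{e_k}=\mathcal A+\mathcal B\zeta_k$ and $\|\bar g_k\|^2=K\mathcal B^2(1-\chi_k)(1+O(1/\kappa))$. Hence $\|p_k\|=\ip{g_k}{e_k}/\|\bar g_k\|=O(1/\kappa)$. The relation $\ip{g_k}{e_{k+1}}=0$ then gives $h_{k+1}=-(\mathcal A/\mathcal B)\sgn h_k+O(1/\kappa)$. This proves the sign change, \eqref{eq:zeta} and \eqref{eq:loss}.

Finally, $p_{k-1},p_k,e_{k+1}$ form an orthogonal basis of $\R^3$. After normalization, the squares of their third coordinates add up to $1$. This is \eqref{eq:chi}.
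\end{proof}

Call a step \emph{regular} if $\zeta_k>\max_j\sigma_j/\sqrt2$ and $\sigma_1\sigma_2\ne0$. At a regular step $R=|h_k|$ and $n_1=n_2=1$, so \eqref{eq:zeta} becomes
\begin{equation}\label{eq:mob}
\zeta_{k+1}=\frac{1+\gamma\zeta_k}{\zeta_k+\gamma}+O(\theta+1/\kappa),\qquad
\gamma=\frac{\sqrt2\,\mu(\sigma_1+\sigma_2)}{1+2\mu}\in[1.38\mu,\,2\mu].
\end{equation}

\begin{theorem}\label{th:explicit}
Let $0<\mu\le1/100$ and $T,\delta>0$. If $M\ge M_0(\mu,T,\delta)$ and $\kappa\ge\kappa_0(\mu,T,\delta,M)$, then ABNKAm applied to Problem \ref{P} satisfies
\[
\|x_k-x_*\|^2\ge\mu^2\exp\big(-(8+\delta)k/\kappa^2\big)\,\|x_0-x_*\|^2\qquad(0\le k\le T\kappa^2).
\]
Moreover, $\beta_k>0$ for $1\le k\le T\kappa^2$.
\end{theorem}

\begin{proof}
We take $\theta=\mu/M$ small and then $\kappa$ large. Limits refer to $\kappa\to\infty$.

\emph{Step 1: the first two iterations.} Since $h_0\to0$, the row $h$ is dropped at $x_0$. The rows $\xi^j/\sqrt2$ are selected, and $(n_1,n_2)=(2,0)$. Thus $g_0=(1+4\mu)(12,5,13)$ and $\chi_1=\frac12$.

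Let $f=(12,5)/13$ and $f'=(-5,12)/13$. Then $\xi_0=\lambda f+\lambda'f'$ with $\lambda\ge13$ and $\lambda'=240\mu/13$, and
\[
x_1\to\big(\tfrac12\lambda f+\lambda'f',\,-\tfrac12\lambda\big).
\]
Both entries of $\xi_1$ are positive and $h_1\to-\infty$. So $n_1=n_2=1$ at $x_1$, and
\[
g_1=\Big(\sqrt2\,\mu|h_1|\,(1,1)+O(1),\ \ \kappa\big((1+2\mu)h_1+O(1)\big)\Big).
\]
The plane spanned by $g_1$ and $p_0$ therefore tends to the plane spanned by $(0,0,1)$ and $(12,5,13)$. Hence $x_2\to(\lambda'f',0)$. Using also $\ip{g_1}{x_2}=0$, we find that $h_2>0$ and
\begin{equation}\label{eq:start}
\lim\zeta_2=\frac{7\sqrt2\,\mu}{13(1+2\mu)}\in\Big(\frac\mu2,\mu\Big),\qquad
\lim\frac{E_2}{E_0}=\frac{\lambda'^2}{\|\xi_0\|^2}>1.9\mu^2 .
\end{equation}
The identity \eqref{eq:chi} holds for $k=1$ as well, so $\chi_2=\frac12+O(1/K)$.

\emph{Step 2: $\zeta_k$ enters $(0.9,1)$ at some $k_1\le10/\mu$.} Consider at most $10/\mu$ iterations during which $\mu/2\le\zeta_k\le3/\mu$. By Lemma \ref{le:step}, we have $\chi_k=\frac12+O(1/K)$ and $(\sigma_1,\sigma_2)\to(5/13,12/13)$ throughout. In particular, $1.8\mu\le\gamma\le1.9\mu$.

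Let $k$ be even with $\mu/2\le\zeta_k\le0.9$, and let $v$ be the reciprocal of the fraction in \eqref{eq:zeta}. There are two cases.
\begin{itemize}
\item[(i)] The step is regular. Then $\zeta_k\le v\le0.905$.
\item[(ii)] We have $\zeta_k\le\sigma_2/\sqrt2<0.66$. Then $n_2=2$ and $n_1\le1$, and $n_1=0$ only if $\zeta_k<0.11$. Hence
\[
0.69\ge v\ge\zeta_k\,\frac{1+(2+n_1)\mu}{1+4\mu}\ge\zeta_k-(2-n_1)\mu\zeta_k\ge\zeta_k-0.66\mu .
\]
\end{itemize}
In both cases $1<\zeta_{k+1}\le3/\mu$, so step $k+1$ is regular. By \eqref{eq:mob},
\[
\zeta_{k+2}=v+\gamma\,\frac{1-v^2}{1+\gamma v}+O(\theta+1/\kappa).
\]
The middle term is at least $0.3\mu$ in case (i) and at least $0.9\mu$ in case (ii). Thus $\zeta_k+\mu/5\le\zeta_{k+2}<1$, which proves the claim.

\emph{Step 3: the slow phase.} Put $\omega_j=(\zeta_j-1)/(\zeta_j+1)$, so that $|\omega_{k_1}|<0.06$. Let $k\le TK$, and assume inductively that
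\begin{equation}\label{eq:ind}
|\omega_j|\le0.1\quad\text{and}\quad\tfrac14\le\chi_j\le\tfrac34\qquad(k_1\le j\le k).
\end{equation}
Then $\zeta_j>1/\sqrt2$, so these steps are regular unless $\xi_j$ lies on a coordinate axis.

Such exceptions are rare. By \eqref{eq:loss} and \eqref{eq:chi}, the increment $\xi_{j+1}-\xi_j$ has length comparable to $\|\xi_j\|/\kappa$. It is perpendicular to $\xi_{j+1}$ up to an angle $O(1/\kappa)$, because $p_j\perp e_{j+1}$. Consecutive increments make an acute angle bounded away from $\pi/2$, because $p_j\perp p_{j-1}$ and the third coordinates of these vectors have opposite signs and sizes comparable to their norms. So $\xi_j$ turns in a fixed sense, by an angle comparable to $1/\kappa$ per step. Consequently the exceptional steps are at least a constant times $\kappa$ apart.

At a regular step, \eqref{eq:mob} gives
\[
|\omega_{j+1}|\le\frac{1-\gamma}{1+\gamma}|\omega_j|+O(\theta+1/\kappa)\le(1-2\mu)|\omega_j|+O(\theta+1/\kappa).
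\]
At an exceptional step the denominator in \eqref{eq:zeta} gains the term $\mu\zeta_j$, which adds at most $\mu$ to this bound. It follows that $|\omega_{k+1}|\le0.1$ and
\[
\sum_{j=k_1}^{k+1}|\omega_j|=O(1+k\theta+k/\kappa).
\]
By \eqref{eq:chi}, $|\chi_{j+1}-\chi_{j-1}|=O(|\omega_j|+|\omega_{j+1}|)/K$. Therefore
\[
|\chi_{k+1}-\tfrac12|=O(1/K+T\theta+T/\kappa).
\]
This closes the induction \eqref{eq:ind}.

Inserting the last two estimates into \eqref{eq:loss} and summing gives $\log(E_2/E_k)\le(8+\delta)k/K+O(1/K)$ for $2\le k\le TK$. With \eqref{eq:start} and the monotonicity of $E_k$, this proves the lower bound.

Finally, for $1\le k\le TK$ the direction of $g_k$ is close to $(0,0,\sgn h_k)$. The third coordinate of $p_{k-1}/\|p_{k-1}\|$ has the sign of $h_k$ and modulus at least $\frac12$. Hence $\beta_k>0$.
\end{proof}

\begin{remark}
Given $\epsilon<\mu$, take $T=\log(\mu/\epsilon)$. Then ABNKAm needs at least $\frac{2}{8+\delta}\kappa^2\log(\mu/\epsilon)$ iterations to reach the relative error $\epsilon$. By Theorem \ref{th:upper}, $\frac{2}{8-\delta}\kappa^2\log(C/\epsilon)$ iterations suffice on every system when $m\theta$ is small and $\kappa$ is large.
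\end{remark}

\begin{remark}
Theorem \ref{th:explicit} also covers the safeguarded Algorithm 2.2 of \cite{DWZ} with $\beta_{\max}=+\infty$, the value used in all experiments there. Its test $\beta_k>0$ is passed. Its test on the Gram determinant of $g_k$ and $p_{k-1}$ is passed once $x_0$ is multiplied by a large constant.
\end{remark}

\subsection{An arbitrary number of momentum terms}

Let $H$ be symmetric positive definite and let $a$ be a vector. We consider \eqref{eq:iter} with the directions
\begin{equation}\label{eq:ctrl}
g_k=H_{u_k}e_k,\qquad H_u=H+u\,aa^T,\qquad |u_k|<\mu,
\end{equation}
where the scalars $u_k$ are controls at our disposal. We first show that the greedy rule can imitate any such controls. The idea is to place rows almost exactly at the threshold.

\begin{lemma}\label{le:real}
Suppose that $H-(1+\mu)aa^T$ is positive definite, that the condition number of $H_\mu$ lies in $(1,K)$, and that $2\mu<\vartheta$. Then every sequence generated by \eqref{eq:iter} and \eqref{eq:ctrl} satisfies $E_k/E_0\le\EE_s(k;\kappa,\vartheta)$ for all $k$.
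\end{lemma}

\begin{proof}
Fix $k$ with $e_k\ne0$. We first reduce to the case that $e_0,\dots,e_{k-1}$ are linearly independent. Append $k$ coordinates. Extend $a$ by zeros, and extend $H$ by a diagonal block $D$ with distinct entries between the extreme eigenvalues of $H_\mu$. Start from $(e_0,\epsilon\mathbf 1)$. The new part of the $j$th error is $\epsilon\pi_j(D)\mathbf 1$, where $\pi_j$ is a polynomial of exact degree $j$. So the first $k$ errors are independent. As $\epsilon\to0$, the new value of $E_k/E_0$ tends to the old one.

Let $I$ be the set of $j<k$ with $\ip a{e_j}\ne0$. For an integer $M$ put $\theta=2\mu/M$. By independence, there are vectors $c_1,\dots,c_M$ such that, for $j\in I$,
\[
\ip{c_i}{e_j}\ip a{e_j}>0\ \text{ if }\ i\theta\le\mu+u_j,\qquad
\ip{c_i}{e_j}\ip a{e_j}<0\ \text{ otherwise}.
\]
There are finitely many sign patterns, so the $c_i$ can be taken from a finite set independent of $M$. Let $b=0$, and let $A$ have the following rows:
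\begin{itemize}
\item the row $a^T$;
\item the rows of $M_1^{-1/2}(H-(1+\mu)aa^T)^{1/2}$, each repeated $M_1$ times;
\item the light rows $\sqrt\theta\,(a+c_i/M)^T$, for $1\le i\le M$.
\end{itemize}
Fix $M_1$ so large that, at every $e_j$ with $j\in I$, each row of the second kind has a residual of modulus less than $|\ip a{e_j}|$. As $M\to\infty$, we have $A^TA\to H_\mu$ and $m\theta\to2\mu$. Thus Hypothesis \ref{hyp} holds for large $M$.

We claim that the greedy iterates started at $e_0$ tend to $e_0,\dots,e_k$ as $M\to\infty$. Suppose this holds up to the index $j<k$. Dropped rows of the first two kinds change the direction by $O(\sqrt\theta)$, so the selected ones contribute $H_{-\mu}e_j+o(1)$. If $j\in I$, the first row has the largest residual. For large $M$ the $i$th light row is then selected exactly when $i\theta\le\mu+u_j$, and the light rows contribute $(\mu+u_j)aa^Te_j+o(1)$. If $j\notin I$, they contribute $o(1)$ and $aa^Te_j=0$. In both cases the greedy direction tends to $H_{u_j}e_j$. The claim follows by continuity of \eqref{eq:iter}.
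\end{proof}

We now work in dimension $n=N+1=s+2$, where the controlled iteration acts on orthogonal matrices. Let $f_0,\dots,f_N$ be the standard basis. Let $G(t)$ be the rotation by $t$ in the plane of $f_0$ and $f_1$. Define $Z$ by $Zf_0=f_0$, $Zf_j=f_{j+1}$ for $1\le j<N$, and $Zf_N=\varsigma f_1$.

For $k\ge s$, describe the state by a matrix $Q=(q_0,\dots,q_N)\in O(n)$. Here $q_0$ is parallel to $e_k$, the columns $q_2,\dots,q_N$ are parallel to $p_{k-s},\dots,p_{k-1}$, and $q_1$ completes the basis. Let $t\in(0,\pi)$ be the angle for which $q_0'=q_0\cos t+q_1\sin t$ satisfies $\ip{H_uq_0}{q_0'}=0$. By Lemma \ref{le:orth}, $e_{k+1}$ is the projection of $e_k$ onto $q_0'$. Hence $E_{k+1}=E_k\cos^2t$. If $\cos t\ne0$, the next state is
\[
T_uQ=Q\,G(t)\,Z .
\]
We use this formula to define the analytic map $T_u$ on all of $O(n)$. A prescribed angle $t$ is produced by the control
\begin{equation}\label{eq:u}
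u=-\frac{\ip{Hq_0}{q_0'}}{\ip a{q_0}\ip a{q_0'}},
\end{equation}
provided that this number is defined and $|u|<\mu$. Let $v_k(Q)$, $k\in\mathbb Z$, be the first column of $T_0^kQ$. It does not depend on $a$.

\begin{lemma}\label{le:frames}
\emph{(i)} If $H_u$ is positive definite, then $T_u$ is a diffeomorphism of $O(n)$ that preserves the measure $dQ/\ip{H_uq_0}{q_0}$, where $dQ$ is Haar measure.

\emph{(ii)} There is an $L$, depending only on $s$, such that $(t_1,\dots,t_L)\mapsto G(t_1)Z\cdots G(t_L)Z$ is a submersion on an open dense subset of $\R^L$.
\end{lemma}

\begin{proof}
(i) The map $Q\mapsto QG(t)$ sends each circle $\{QG(\phi):\phi\in\R\}$ to itself. On this circle it turns $q_0$ by a right angle in the inner product defined by $H_u$. The angle element of that inner product is proportional to $d\phi/\ip{H_uq_0}{q_0}$. Right multiplication by $Z$ preserves both $dQ$ and $q_0$.

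(ii) Since $Z^{2N}=I$, every rotation in the plane of $f_0$ and some $f_j$ is a product of $2N$ factors $G(t)Z$, with all angles but one equal to zero. Every element of $SO(n)$ is a product of a bounded number of such rotations. So the map is onto $SO(n)$ for some $L$. By Sard's theorem it has full rank somewhere, and by analyticity it has full rank on an open dense set.
\end{proof}

The next lemma uses the principle that recurrence and accessibility together give controllability \cite{Lobry,AS}. We give a direct proof, since the control \eqref{eq:u} degenerates on a hypersurface.

\begin{lemma}\label{le:steer}
Let $Q_-,Q_+\in SO(n)$, and suppose that no two of $v_0(Q_+),\dots,v_{2L+1}(Q_+)$ are parallel. Then the following holds for almost every $a$ and every $\mu>0$ such that $H_{-\mu}$ is positive definite. Some finite sequence of controls in $(-\mu,\mu)$ takes $Q_-$ to $Q_+$, with $\cos t\ne0$ at every step.
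\end{lemma}

\begin{proof}
Join $Q_+$ to $Q_-$ by an analytic curve $Q(\sigma)$, $0\le\sigma\le1$. For $0\le j<k\le2L+1$, the vectors $v_j(Q(\sigma))$ and $v_k(Q(\sigma))$ are parallel for only finitely many $\sigma$. For the other $\sigma$, the vectors orthogonal to both form a smooth one-parameter family of subspaces of codimension two. Hence almost every $a$ has these properties:
\begin{itemize}
\item[(a)] for each $\sigma$, at most one of the numbers $\ip a{v_k(Q(\sigma))}$, $0\le k\le2L+1$, vanishes;
\item[(b)] $\ip a{v_k(Q_\pm)}\ne0$ for all $k\in\mathbb Z$.
\end{itemize}

Suppose that $\ip a{v_k(Q)}\ne0$ for $0\le k\le L$. By \eqref{eq:u}, every sequence of $L$ angles close to the uncontrolled one can then be produced by small controls, from every state close to $Q$. Lemma \ref{le:frames}(ii) now has two consequences. An open set can be reached from $Q$, and $T_0^LQ$ can be reached from every point of an open set. In both cases we may require $\cos t\ne0$ at every step. By (b), the set reachable from $Q_-$ has a nonempty interior $\mathcal O$. Likewise, $Q_+$ can be reached from a nonempty open set $\mathcal V$, with $\cos t\ne0$ throughout.

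Let $\Gamma$ be the group generated by the maps $T_u$ with $|u|<\mu$. By (a), for each $\sigma$ one of the index ranges $[0,L]$ and $[L+1,2L+1]$ is free of zeros. So the $\Gamma$-orbit of $Q(\sigma)$ has an interior point, and is therefore open. The curve is connected, so it lies in a single orbit. This orbit contains $\mathcal O$ and $\mathcal V$.

We have $T_u\mathcal O\subset\mathcal O$, and by Lemma \ref{le:frames}(i) these two sets have the same finite measure. So $T_u\mathcal O$ is dense in $\mathcal O$, and $T_u\overline{\mathcal O}=\overline{\mathcal O}$. Thus $\overline{\mathcal O}$ is $\Gamma$-invariant and contains $\mathcal V$. In particular, some sequence of controls takes $Q_-$ into $\mathcal V$.

Along this sequence, each $\cos t$ is an analytic function of the controls. It is not identically zero, by (b) and \eqref{eq:u}. A small change of the controls makes all these cosines nonzero and keeps the endpoint in $\mathcal V$.
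\end{proof}

\begin{theorem}\label{th:lower}
Let $s\ge1$ and $\delta>0$. There is a $\kappa_0=\kappa_0(s,\delta)$ with the following property. For every $\kappa\ge\kappa_0$ and every $\vartheta\in(0,1)$, there is a $c=c(s,\delta,\kappa,\vartheta)>0$ such that
\[
\EE_s(k;\kappa,\vartheta)\ge c\exp\big(-(4S_s+\delta)k/\kappa^2\big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a slow orbit.} For $0<\rho<1$ let $U=G(\arccos\rho)Z$ and $Y=(U+U^T)/2$. The vector $f_0$ is cyclic for $U$, and $\operatorname{tr}U=\ip{Yf_0}{f_0}=\rho$. Let $\Pi$ be the spectral projector of $Y$ for its negative eigenvalues, and let $v$ be the unit vector along $(U-I)f_0$. Since $(U-I)^T(U-I)=2(I-Y)$,
\[
-\ip{\Pi Yf_0}{f_0}=\ip{\varphi(Y)(I-Y)f_0}{f_0}=(1-\rho)\ip{\varphi(Y)v}{v}.
\]
As $\rho\to1$ we have $U\to Z$ and $v\to f_1$. The spectral measure of $Z$ at $f_1$ is uniform on the $N$th roots of $\varsigma$. Hence $\ip{\varphi(Y)v}v\to1/(2S_s)$.

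For $\rho$ near $1$ define
\[
K_*=1-\frac{\rho}{\ip{\Pi Yf_0}{f_0}},\qquad H_*=I+(K_*-1)\Pi,\qquad w_k=U^kf_0 .
\]
Then $(1-\rho)K_*\to2S_s$. The matrix $H_*$ commutes with $U$, so
\begin{equation}\label{eq:stat}
\ip{H_*w_k}{w_{k+1}}=\ip{H_*Yf_0}{f_0}=0\qquad\text{for all }k .
\end{equation}
Thus $I,U,U^2,\dots$ is an uncontrolled orbit for $H=H_*$, and along it $E_{k+1}=\rho^2E_k$.

For large $\kappa$, choose a rational $\rho$ with $2S_s+\delta/8<(1-\rho)K<2S_s+\delta/4$. Then $1<K_*<K$ and $\rho^2\ge\exp(-(4S_s+\delta)/K)$. No two of the $w_k$ are parallel. Otherwise $U^l=\pm I$ for some $l\ge1$ by cyclicity, and the rational number $\rho=\operatorname{tr}U\in(0,1)$ would be an algebraic integer.

\emph{Step 2: staying on the orbit.} If $N$ is even then $n$ is odd, and if $N$ is odd then $\det U=-1$. In both cases $U$ has a real eigenvector $a_0$, which we scale to have norm $\frac13$. By cyclicity, $c_0=\frac12|\ip{a_0}{f_0}|$ is positive. Every $a$ with $\|a-a_0\|<c_0$ satisfies $\|a\|<\frac12$ and $|\ip a{w_k}|>c_0$ for all $k$.

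Choose $\mu<\vartheta/2$ so small that the hypotheses of Lemma \ref{le:real} hold for all such $a$ and all symmetric $H$ with $\|H-H_*\|<\mu c_0^2$. Fix such an $H$ with simple spectrum, so close to $H_*$ that no two of $v_0(I),\dots,v_{2L+1}(I)$ are parallel. By \eqref{eq:u} and \eqref{eq:stat}, the orbit $I,U,U^2,\dots$ can be followed forever with controls in $(-\mu,\mu)$.

\emph{Step 3: reaching the orbit.} Take an $e_0$ that is cyclic for $H$, and make $s$ steps with $u_k=0$. For $j\le s$, the error $e_j$ is a polynomial of exact degree $j$ in $H$ applied to $e_0$, so it is nonzero. By the choice of the sign of $q_1$, the resulting state $Q_-$ lies in $SO(n)$. It does not depend on $a$.

Apply Lemma \ref{le:steer} with $Q_+=I$, and pick an admissible $a$ with $\|a-a_0\|<c_0$. We obtain controls that reach the state $I$ in finitely many steps with a nonzero error. From then on we follow the slow orbit. So $E_k\ge c\rho^{2k}E_0$ for some $c>0$ and all $k$. Lemma \ref{le:real} completes the proof.
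\end{proof}

Theorems \ref{th:upper} and \ref{th:lower}, together with \eqref{eq:q0} and Lemma \ref{le:S}, give the speed-up over ABNK2.

\begin{corollary}\label{cor:main}
For odd $s$, the worst-case rates \eqref{eq:q} satisfy
\[
\lim_{\kappa\to\infty}\frac{\log q_s(\kappa)}{\log q_0(\kappa)}=S_s .
\]
For even $s\ge2$, all limit points of this ratio lie in $[S_{s-1},S_s]$. In particular, the limit is $2$ for ABNKAm. The limit points are at most $3$ for every $s$, and they tend to $\pi/(\pi-2)$ as $s\to\infty$.
\end{corollary}

\section{Concluding remarks}\label{sec:con}

The worst-case rate of ABNKAm on linear systems is discontinuous at $m\theta=0$ when $\kappa$ is large. Without a threshold, the method needs $O(\kappa)$ iterations per digit. Under an arbitrarily small positive bound on $m\theta$, it needs order $\kappa^2$, and its advantage over ABNK2 tends to exactly two. In this regime the doubling put forward in \cite{DWZ} is the correct limit, and no fixed number of momentum terms raises it above three.

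These are worst-case statements, and they do not preclude much larger gains on particular problems, such as those reported in \cite{DWZ}. Our examples use many rows of small norm. In Theorem \ref{th:lower} the system also depends on $k$, and the constant $c$ is not quantified. We have not determined whether the same limits hold for bounded $m$ or for rows of equal norm. The exact constants for even $s$ also remain open.

\end{document}
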